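\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algorithmic}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{claim}[thm]{Claim}
\newtheorem{fact}[thm]{Fact}
\newtheorem{defn}[thm]{Definition}
\newcommand{\mypar}[1]{\smallskip\noindent{\bf\em #1:}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\EL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\tO}{\widetilde O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The Price of Polynomial Time in Private LASSO:\\ A Cube Root of the Restricted Eigenvalue}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For least squares over the $\ell_1$ ball, Talwar, Thakurta and Zhang showed that differential privacy costs about $n^{-2/3}$ in excess empirical risk in the worst case. The cost is much smaller when the minimizer is sparse and the design is well conditioned. We determine how the cost for efficient algorithms moves between these two regimes. Suppose that the minimizer has $n^{o(1)}$ nonzero coordinates and that the restricted strong convexity parameter is $\kappa\ge 1/n$. An exhaustive search then achieves risk $n^{o(1)}/(\kappa n^2)$. We show that, up to factors $n^{o(1)}$, the best risk achievable in polynomial time is
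\[\frac{\min\{\sqrt p,\ \kappa^{-1/3}\}}{\kappa n^2},\]
where $p$ is the dimension. The lower bound holds however slowly the sparsity grows, and it allows the output to be dense. It holds even for strongly convex instances, which gradient descent solves when privacy is not required. Its only assumption is that $k$-Clique has no randomized fixed-parameter algorithm, and we prove that this assumption is also necessary.
\end{abstract}

\section{Introduction}

Convex empirical risk minimization is one of the areas where differential privacy and computational efficiency have coexisted well. For the standard classes of convex losses, the optimal worst-case error is attained by a noisy version of a familiar polynomial time method. The LASSO is a good example. Talwar, Thakurta and Zhang~\cite{TTZ14} gave a private Frank-Wolfe algorithm with excess risk $\tO(n^{-2/3})$, and proved that no private algorithm does substantially better on all data sets.

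Their hard data sets have dense minimizers, whereas the LASSO is usually run in the hope of a sparse one. As they point out, earlier algorithms~\cite{KST12,ST13} beat $n^{-2/3}$ on sparse instances, at the cost of strong conditioning assumptions on the design. This leads to our question. \emph{How much does a private algorithm lose as the conditioning deteriorates, and is the loss due to privacy alone?} We find the answer up to factors $n^{o(1)}$. A polynomial part of the loss appears only when privacy and efficiency are demanded together.

\mypar{Problem definition} A data set $D$ consists of $n$ records $(x_i,y_i)\in[-1,1]^p\times[-1,1]$, and $X$ is the matrix with rows $x_i$. Let $\C$ be the unit $\ell_1$ ball and
\[\EL(\theta;D)=\frac1{2n}\sum_{i=1}^n(\ip{x_i}{\theta}-y_i)^2 .\]
An algorithm $\A$ outputs a point of $\C$, and its risk on $D$ is $\E[\EL(\A(D);D)]-\min_{\theta\in\C}\EL(\theta;D)$.

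\begin{defn}
A data set $D$ is \emph{$(s,\kappa)$-regular} if some $\theta^*\in\C$ with at most $s$ nonzero coordinates satisfies
\[\EL(\theta;D)-\EL(\theta^*;D)\ge\frac\kappa2\|\theta-\theta^*\|_2^2\qquad\text{for all }\theta\in\C .\]
\end{defn}

In particular, $\theta^*$ is the unique minimizer. A data set with an $s$-sparse minimizer is regular if $X^TX/n\succeq\kappa I$. When $\|\theta^*\|_1=1$, it suffices to have this inequality on the cone $\{\|\Delta_{S^c}\|_1\le\|\Delta_S\|_1\}$, where $S$ is the support of $\theta^*$. This is the restricted eigenvalue condition.

Algorithms are given $s$ and $\kappa$. They must be private on all data sets, and accurate on the regular ones. Throughout, $\eps>0$ is a constant, $\delta$ is inverse polynomial in $n$, and $\tO$ hides powers of $\log(np)$. We write
\[\Lambda=\min\{\sqrt p,\ \kappa^{-1/3}\}.\]

We begin with two upper bounds.

\begin{thm}\label{thm:upper}
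Let $1/n\le\kappa\le1$. There are $(\eps,\delta)$-differentially private algorithms whose risk on $(s,\kappa)$-regular data sets is
\begin{enumerate}
\item $\tO\big(s^4\Lambda/(\kappa n^2)\big)$, in polynomial time;
\item $\tO\big(s^7/(\kappa n^2)\big)$, in time $(np)^{O(s)}$.
\end{enumerate}
\end{thm}

We think of $s$ as very small, and have not optimized its exponents. Our main result says that the factor $\Lambda$ separating the two bounds cannot be reduced. By the \emph{Clique hypothesis} we mean that, for every computable $f$, no bounded-error randomized algorithm decides in time $f(k)N^{O(1)}$ whether an $N$-vertex graph has a $k$-clique. This is the randomized form of $\mathsf{FPT}\ne\mathsf{W}[1]$. It follows from the randomized Exponential Time Hypothesis~\cite{CHKX06}.

\begin{thm}[Main theorem]\label{thm:main}
Assume the Clique hypothesis. Fix $\eps,\eta>0$, rationals $a\in(0,1]$ and $\gamma>0$, and a computable function $f$. Let $\kappa=n^{-a}$ and $p=\lceil n^\gamma\rceil$. No $(\eps,1/n)$-differentially private algorithm running in time $f(s)n^{O(1)}$ has, for all $s$ and $n$, risk at most
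\[f(s)\,n^{-\eta}\,\frac{\Lambda}{\kappa n^2}\]
on every $(s,\kappa)$-regular data set. If $\gamma<1$, this remains true when accuracy is required only on the regular data sets with $X^TX/n\succeq\kappa I$.
\end{thm}

The theorem also rules out polynomial time and risk $O(n^{-\eta}\Lambda/(\kappa n^2))$ at sparsity $s(n)$, for every computable nondecreasing unbounded $s(n)$, such as $\log\log n$. Indeed, such an algorithm handles any given $s$ once $s(n)\ge s$, and the finitely many smaller $n$ are absorbed into $f(s)$.

At $\kappa=1/n$ the rate $\Lambda/(\kappa n^2)$ equals $\min\{\sqrt p/n,\,n^{-2/3}\}$. This is what private mirror descent and private Frank-Wolfe achieve on \emph{every} data set~\cite{TTZ14}. So at this level of conditioning sparsity gives an efficient algorithm no polynomial advantage, although it brings the achievable risk down to about $1/n$. Table~\ref{tab:rates} summarizes the rates.

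\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l||c|c|}
\hline
Data sets & Achievable in unbounded time & Optimal in polynomial time\\
\hline\hline
All \cite{TTZ14} & $n^{-2/3}$ & $n^{-2/3}$\\
\hline
Regular, $\kappa=1/n$ (this work) & $n^{-1}$ & $n^{-2/3}$\\
\hline
Regular, $\kappa=n^{-a}$ (this work) & $\kappa^{-1}n^{-2}$ & $\kappa^{-4/3}n^{-2}$\\
\hline
\end{tabular}
\caption{Risk of private LASSO up to factors $n^{o(1)}$, for $n^{2/3}\le p\le n^{O(1)}$ and unbounded $s=n^{o(1)}$. Optimality in the last two rows assumes the Clique hypothesis.}
\label{tab:rates}
\end{table}

Finally, the hypothesis cannot be weakened.

\begin{thm}\label{thm:converse}
If the Clique hypothesis fails, then the risk in Theorem~\ref{thm:upper}(2) can be achieved privately in time $f(s)(np)^{O(1)}$ for a computable $f$.
\end{thm}

Thus, for each $a$ and $\gamma$ and each $0<\eta<\min\{\gamma/2,a/3\}$, the conclusion of Theorem~\ref{thm:main} (for all computable $f$) is \emph{equivalent} to the Clique hypothesis.

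\mypar{Techniques} Two things seem to stand in the way of a reduction from Clique: the minimizer is easy to compute, and the algorithm need not output anything sparse. Privacy removes both obstacles.

First, we turn a graph into a linear system. If there is a clique, the system has a very sparse nonnegative solution. If there is none, every approximate solution spreads a noticeable part of its mass over $d$ coordinates, where $d$ is nearly the number of variables on a logarithmic scale. Second, we add slightly fewer than $\sqrt d$ fingerprinting records. A solution that is spread out and fits these records exposes one of them. Hence a private algorithm can do well only if there is a clique. Third, when there is a clique, one further record describing it makes the data set regular. The reduction cannot write this record down, and it does not need to, because a private algorithm behaves similarly without it.

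\subsection{Related work}

\mypar{Private sparse regression} Kifer, Smith and Thakurta~\cite{KST12} gave an inefficient algorithm that selects a support with the exponential mechanism. They and Smith and Thakurta~\cite{ST13} also gave efficient algorithms under restricted strong convexity and incoherence. Cai, Wang and Zhang~\cite{CWZ21} obtained nearly optimal statistical rates for well conditioned designs, and Gu and Cai~\cite{GC26} study support recovery. Our upper bounds combine known tools. We use iterative localization~\cite{FKT20,ALD21} with an $\ell_q$ regularizer as in~\cite{AFKT21}. This is followed by an algorithm of~\cite{TTZ14}, or by a perturbed minimization in the style of Neel, Roth and Wu~\cite{NRW19}.

\mypar{Computational barriers to privacy} Cryptographic assumptions yield hardness for synthetic data~\cite{UV11}, query answering~\cite{Ull13} and PAC learning~\cite{BZ16}. Ullman's argument~\cite{Ull13} also combines fingerprinting with a computational assumption. The closest work is that of Georgiev and Hopkins~\cite{GH22}, who derive information-computation gaps from the robustness of private algorithms. They treat sparse mean estimation under a planted clique conjecture and parity learning under $\mathsf{RP}\ne\mathsf{NP}$. Their method needs both $\delta$ and the failure probability to be very small, while ours applies to expected risk with $\delta=1/n$. Kamath, Kumar and Manurangsi~\cite{KKM26} study private fixed-parameter algorithms for combinatorial problems. We know of no published lower bound of the present kind for least squares.

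\mypar{Hardness of sparse regression} Zhang, Wainwright and Jordan~\cite{ZWJ14} showed that efficient estimators pay a factor depending on the restricted eigenvalue which inefficient ones avoid. Theorem~\ref{thm:main} is a private counterpart of that phenomenon. Their bound, like those of~\cite{FKT15,LMW26}, requires the output to be sparse. Hardness without this requirement is known from lattice problems~\cite{GVV24}. These results concern sparse solutions or statistical prediction. The quantity we study is the value of a convex program, which is easy to optimize in the absence of privacy.

\mypar{Parameterized gap reductions} Our linear system is a Sherali--Adams relaxation~\cite{SA90} written over hash values of the clique's vertices. The use of hashing or codes to create a gap follows~\cite{Lin19,KN21}, and the induction on list sizes is in the spirit of~\cite{GRS24}. The link between lossless expansion and list recovery is standard~\cite{GUV09}. To obtain tight exponents we need a gap that is nearly linear in the number of variables, and we prove it from scratch.

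\section{Background}

An algorithm $\A$ is \emph{$(\eps,\delta)$-differentially private} if $\Pr[\A(D)\in E]\le e^\eps\Pr[\A(D')\in E]+\delta$ for all events $E$ and all $D,D'$ differing in one record. We use the Laplace mechanism, basic composition and closure under post-processing without comment. Inputs are rationals of polynomial bit length. Random variables are sampled up to a negligible error in total variation, which we ignore.

On $\C$, the loss of one record lies in $[0,2]$ and is $2$-Lipschitz in the $\ell_1$ norm. Hence it is $2\sqrt p$-Lipschitz in the $\ell_2$ norm. Its Hessian has entries in $[-1,1]$, so its curvature constant on an $\ell_1$ ball of radius $r$ is $O(r^2)$. The guarantees of private mirror descent and private Frank-Wolfe on a polytope with $2p$ vertices therefore read as follows.

\begin{fact}[{\cite[Sections 3.2 and 5.2]{TTZ14}}]\label{fact:ttz}
Let $1/n\le r\le 1$, and let $\C'=v+r'\C\subseteq\C$ with $0\le r'\le r$. There are polynomial time $(\eps,\delta)$-differentially private algorithms that minimize $\EL$ over $\C'$ with expected error $\tO(r\sqrt p/n)$ and $\tO(r^{4/3}n^{-2/3})$, respectively.
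\end{fact}

\begin{fact}[\cite{BCL94}]\label{fact:lq}
For $1<q\le2$, the function $\frac12\|\cdot\|_q^2$ is $(q-1)$-strongly convex with respect to $\|\cdot\|_q$. In particular, for $p\ge3$ and $q=1+1/\ln p$ it is $1/(e^2\ln p)$-strongly convex with respect to $\|\cdot\|_1$.
\end{fact}

\section{Private LASSO on Regular Data Sets}

In this section we prove Theorems~\ref{thm:upper} and~\ref{thm:converse}. We may assume that $\eps\le1$, $n\ge2$ and $p\ge3$. All our algorithms first confine $\theta^*$ to an $\ell_1$ ball of radius about $1/(\kappa n)$. They differ in how they search that ball.

\subsection{Localization}

Let $q$ be as in Fact~\ref{fact:lq}, and set
\[\lambda=\frac{\kappa}{64s^2},\quad \Delta=\frac{4e^2\ln p}{\lambda n},\quad T=\lceil\log_2n\rceil,\quad b=\frac{6\Delta T}{\eps},\quad \omega=\Delta+b\ln(pTn^2).\]

\begin{algorithm}[h]
\caption{Private localization}\label{alg:loc}
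\begin{algorithmic}[1]
\STATE $v\leftarrow0$, $r\leftarrow1$.
\WHILE{$r\ge8s\omega$}
\STATE Deterministically compute $\tilde\theta=\arg\min_{\theta\in\C}\EL(\theta;D)+\frac\lambda2\|\theta-v\|_q^2$ to $\ell_1$ accuracy $\Delta$.
\STATE Add independent Laplace noise of scale $b$ to each coordinate, and call the result $\theta'$.
\STATE $v_j\leftarrow\operatorname{sign}(\theta'_j)\max\{|\theta'_j|-r/(4s),0\}$ for all $j$; then $r\leftarrow r/2$.
\ENDWHILE
\STATE If $\|v\|_1>1$, set $v\leftarrow0$. Output $\C'=v+r'\C$, where $r'=\min\{r,1-\|v\|_1\}$.
\end{algorithmic}
\end{algorithm}

\begin{lem}[Privacy and utility guarantee]\label{lem:loc}
Algorithm~\ref{alg:loc} runs in polynomial time and is $(\eps/2,0)$-differentially private. Its final radius satisfies $1/n\le r\le\tO(s^3/(\kappa n))$, and $\C'\subseteq\C$. If $D$ is $(s,\kappa)$-regular, then with probability at least $1-n^{-2}$ we have $\theta^*\in\C'$ and $\theta^*-v$ is $s$-sparse.
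\end{lem}

\begin{proof}
Since $\omega\ge1/n$, there are at most $T$ rounds, and the bounds on $r$ follow from the stopping rule. Each round solves a strongly convex program to inverse polynomial accuracy. Replacing one record changes its objective by a $(4/n)$-Lipschitz function. By Fact~\ref{fact:lq}, this moves $\tilde\theta$ by at most $\Delta$ in $\ell_1$, and the computed point by at most $3\Delta$. So each round is $\eps/(2T)$-differentially private.

With probability at least $1-n^{-2}$, all noise variables are at most $\omega-\Delta$ in absolute value. Assume this, and suppose that $\|v-\theta^*\|_1\le r$ at the start of a round. Then
\[\frac\kappa2\|\tilde\theta-\theta^*\|_2^2\le\EL(\tilde\theta;D)-\EL(\theta^*;D)\le\frac\lambda2r^2 ,\]
so $\|\theta'-\theta^*\|_\infty\le r/(8s)+\omega\le r/(4s)$. Each new $v_j$ therefore lies between $0$ and $\theta_j^*$, and within $r/(2s)$ of $\theta^*_j$. Hence the new $\theta^*-v$ is $s$-sparse and has $\ell_1$ norm at most $r/2$. At the end we also have $\|\theta^*-v\|_1=\|\theta^*\|_1-\|v\|_1\le1-\|v\|_1$, which gives $\theta^*\in\C'$.
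\end{proof}

The failure event adds at most $2/n^2\le2/(\kappa n^2)$ to the risk. Applying the better algorithm of Fact~\ref{fact:ttz} to $\C'$, with parameters $(\eps/2,\delta)$, proves Theorem~\ref{thm:upper}(1).

\subsection{Searching over sparse corrections}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(2)]
Run Algorithm~\ref{alg:loc}, and output $v$ if $r'=0$. Otherwise let $\mathcal U=[p]\times\{-n,\dots,n\}$. A \emph{candidate} is a tuple $u\in\mathcal U^s$, with $u_i=(j_i,t_i)$, such that $\sum_i|t_i|\le n$. It represents the point $\theta(u)=v+\frac{r'}n\sum_it_ie_{j_i}\in\C'$. When localization succeeds, some candidate represents a point within $\ell_1$ distance $sr'/n$ of $\theta^*$.

Since $\EL$ is quadratic, $\frac n{r'}(\EL(\theta(u);D)-\EL(v;D))$ is a sum of $s+s^2$ terms. Each has magnitude $O(n)$ and depends on at most two of the $u_i$. Round each term to the nearest integer, and call the sum $F(u)$. The total rounding error is at most $s^2$, and replacing one record changes $F(u)$ by at most $\Delta_F=4+2s^2$.

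Let $\beta=\eps/(2s(2\Delta_F+1))$. For $i\in[s]$ and $o\in\mathcal U$, draw independent integers $g_{i,o}\ge0$ with $\Pr[g_{i,o}=t]\propto e^{-\beta t}$. Output $\theta(\hat u)$, where $\hat u$ is the lexicographically first candidate maximizing
\begin{equation}\label{eq:pert}
\sum_{i=1}^s g_{i,u_i}-F(u).
\end{equation}

Suppose that $u$ wins on $D$. Adding $2\Delta_F+1$ to each of $g_{1,u_1},\dots,g_{s,u_s}$ increases its lead over every other candidate by more than $2\Delta_F$, so it then wins on every neighbor of $D$. This map on the noise is injective and multiplies probabilities by $e^{-\eps/2}$. The step is therefore $(\eps/2,0)$-differentially private.

For utility, $\E F(\hat u)-\min_uF(u)\le s\,\E\max g_{i,o}=\tO(s^4)$. The risk is thus $\tO(s^4r/n)+2/n^2=\tO(s^7/(\kappa n^2))$. Enumerating the candidates takes time $(np)^{O(s)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
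We maximize \eqref{eq:pert} with an algorithm for Clique. Outside an event of negligible probability, \eqref{eq:pert} is a sum of $O(s^2)$ integer terms of magnitude $(np)^{O(1)}$. Consider the question whether some candidate with prescribed initial entries reaches a given value. Besides $u_1,\dots,u_s$, introduce one variable per term, holding the arguments of that term and the sum of the preceding terms. Do the same for $\sum_i|t_i|$. The question becomes a constraint satisfaction problem with $O(s^2)$ variables, domains of size $(np)^{O(1)}$, and constraints on at most two variables. It asks for a clique of size $O(s^2)$ in the graph of compatible assignments.

Polynomially many such questions determine $\hat u$. After amplifying the success probability of the Clique algorithm, the output is within total variation distance $\delta/(1+e^\eps)$ of that of the $(\eps,0)$-private algorithm above, and also within $n^{-2}$. It is therefore $(\eps,\delta)$-differentially private, with the same risk bound.
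\end{proof}

\section{A Sparsity Gap for Linear Systems}\label{sec:gap}

This section does not involve privacy. We construct the linear system used in the lower bound.

\begin{thm}\label{thm:gap}
For integers $k\ge2$ and $\ell\ge3$ there are computable numbers $s$, $m_0$ and $c\in(0,1]$ with the following property. Given a graph $G$ on $N=m^{k\ell}$ vertices, where $m\ge m_0$ is an integer, one can sample in time $s^{O(1)}N^{O(\ell)}$ a system $Az=b$ with at most $sN^{\ell+3}$ variables and $s^2N^{\ell+3}$ equations such that:
\begin{enumerate}
\item The variables are divided into $s$ blocks. There are $s$ equations saying that each block sums to $1/s$, and all other equations are homogeneous. The entries of $A$ are in $\{0,\pm1\}$, with at most $s$ nonzero entries in each column.
\item If $G$ has a $k$-clique, then some solution has exactly one nonzero entry in each block.
\item If $G$ has no $k$-clique, then with probability at least $0.99$, every $z\ge0$ with at most $d=N^{\ell-2}$ nonzero entries satisfies $\|Az-b\|_1\ge c$.
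\end{enumerate}
\end{thm}

Within this section we use the parameters
\[M=m^\ell,\quad U=m^{\ell-1},\quad T=k\ell,\quad \zeta=\frac1{2k^2},\quad K=2k^2(T+1),\quad m_0=101\cdot4^K .\]

\subsection{Hash functions}

Let $h_1,\dots,h_K:[N]\to[M]$ be independent uniformly random functions.

\begin{lem}\label{lem:hash}
With probability at least $0.99$, both of the following hold.
\begin{enumerate}
\item If $Y_1,\dots,Y_K\subseteq[M]$ have size at most $U$, then fewer than $2U$ vertices $x$ have $h_e(x)\in Y_e$ for all $e\in[K]$.
\item For every finite measure $\mu$ on a set $V\subseteq[N]$ of size at most $2U$, there are maps $g_e:[M]\to[N]$ with $\frac1K\sum_e\mu\{x:g_e(h_e(x))\ne x\}\le\zeta\mu(V)$.
\end{enumerate}
\end{lem}

\begin{proof}
We first show that, with probability at least $0.99$,
\begin{equation}\label{eq:exp}
\sum_{e=1}^K|h_e(V)|\ge(1-\zeta)K|V|\qquad\text{whenever }|V|\le2U .
\end{equation}
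For a set of size $j$, reveal its $Kj$ hash values one at a time. Each repeats an earlier value of the same function with probability at most $2U/M=2/m$. A violation requires at least $\zeta Kj=(T+1)j$ repeats. Since $N=m^T$, some set of size $j$ violates \eqref{eq:exp} with probability at most $N^j2^{Kj}(2/m)^{(T+1)j}\le(4^K/m)^j$. These bounds sum to at most $0.01$.

A set of $2U$ vertices as in (1) would give $KU\ge2(1-\zeta)KU$, which is false. For (2), order $V$ by decreasing weight and let $g_e(y)$ be the first element of $V$ with hash value $y$, if there is one. On an initial segment $V'$, the number of pairs $(x,e)$ that are decoded wrongly is $K|V'|-\sum_e|h_e(V')|\le\zeta K|V'|$. The claim follows because $\mu$ is a nonnegative combination of counting measures on initial segments.
\end{proof}

\subsection{The system}

We use symbols $x_1,\dots,x_k$ for the vertices of a clique. For $(i,e)\in Q=[k]\times[K]$, we use a symbol $y_{(i,e)}$ for the hash value $h_e(x_i)$.

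A \emph{window} is a triple $W=(i,j,S)$ with $1\le i<j\le k$, $S\subseteq Q$ and $|S|=T+k$. It contains the symbols $x_i$, $x_j$ and $y_S$. A \emph{label} of $W$ assigns values in $[N]$ to $x_i,x_j$ and values in $[M]$ to $y_S$, subject to two conditions: $x_ix_j$ is an edge of $G$, and $y_{(i',e)}=h_e(x_{i'})$ for every $(i',e)\in S$ with $i'\in\{i,j\}$. A window has at most $N^2M^{T+k}=N^{\ell+3}$ assignments. Let $s$ be the number of windows, which depends only on $k$ and $\ell$.

The system has a block for each window and a variable for each label of that window. Each block must sum to $1/s$. For every two windows and every assignment to their common symbols, one equation says that the labels extending the assignment have the same total in the two blocks. Property (1) and the size bounds are immediate. A clique and its hash values determine one label in each window, which gives (2).

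\subsection{Soundness}

Assume that $G$ has no $k$-clique and that Lemma~\ref{lem:hash} holds. Let $z\ge0$ have at most $d$ nonzero entries. We will take $c<1/(2s)$, so we may assume that $\|Az-b\|_1\le1/(2s)$. Normalize each block to a probability distribution $\mu_W$, and put $\xi=3s\|Az-b\|_1$. The distribution $\mu_W$ is within $\xi/3$ in $\ell_1$ of $s$ times its block. Consequently,
\begin{equation}\label{eq:transfer}
|\mu_W(E)-\mu_{W'}(E)|\le\xi\quad\text{for every event $E$ determined by the common symbols of $W$ and $W'$.}
\end{equation}

The next claim says that removing one hash value shrinks the set of likely outcomes by a factor of nearly $U$. Let $\Gamma=8k^2K$.

\begin{claim}\label{cl:lists}
For each $S\subseteq Q$ of size $t\le T$ there is a list $L_S\subseteq[M]^S$ with $|L_S|\le d(|Q|/U)^{T-t}$ such that $\mu_W(y_S\notin L_S)\le\Gamma^{T-t}\xi$ for every window $W$ containing $y_S$.
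\end{claim}

\begin{proof}
For $t=T$, take the support of $y_S$ in one window and use \eqref{eq:transfer}. Now let $t<T$, assume the claim for $t+1$, and write $\beta=\Gamma^{T-t-1}\xi\ge\xi$.

Call $y\in[M]^S$ \emph{heavy} if, for some $q\in Q\setminus S$, it has more than $U$ extensions in $L_{S\cup\{q\}}$. Otherwise call it \emph{light}. Let $L_S$ be the set of heavy assignments. It has the required size. Let $\pi$ be the largest probability that $y_S$ is light, over all windows containing $y_S$. We must show that $\pi\le\Gamma\beta$.

Fix $i\in[k]$ and a window $W_i$ containing $x_i$ and $y_S$. For light $y$, let $V_i(y)$ be the set of vertices $x$ such that, for every $e$,
\[(y,h_e(x))\in L_{S\cup\{(i,e)\}}\ \text{ if }(i,e)\notin S,\qquad h_e(x)=y_{(i,e)}\ \text{ if }(i,e)\in S .\]
By Lemma~\ref{lem:hash}(1), $|V_i(y)|<2U$. Under $\mu_{W_i}$, the pair $(y_S,x_i)$ always satisfies the conditions of the second kind. A condition of the first kind fails with probability at most $\beta$ in a window containing $x_i$, $y_S$ and $y_{(i,e)}$. By \eqref{eq:transfer}, it fails with probability at most $2\beta$ in $W_i$. Thus
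\[\mu_{W_i}\big(y_S\text{ is light and }x_i\notin V_i(y_S)\big)\le2K\beta .\]
For each light $y$, apply Lemma~\ref{lem:hash}(2) to the measure $\mu_{W_i}(y_S=y,\ x_i=\cdot\,)$ on $V_i(y)$. Sum over $y$ and choose the best $e$. We obtain an index $e_i$ and a function $\hat x_i$ such that
\begin{equation}\label{eq:decode}
\mu_{W_i}\big(y_S\text{ is light and }\hat x_i(y_S,h_{e_i}(x_i))\ne x_i\big)\le\zeta\pi+2K\beta .
\end{equation}

Choose a set $S'$ of size $T+k$ containing $S$ and all $k$ pairs $(i,e_i)$. Each decoded vertex $\hat x_i(y_S,y_{(i,e_i)})$ is a function of $y_{S'}$. Let $E_{ij}$ be the event that $y_S$ is light and that the $i$-th and $j$-th decoded vertices do not form an edge. In the window $(i,j,S')$ the pair $x_ix_j$ is always an edge. So by \eqref{eq:decode} and \eqref{eq:transfer}, $E_{ij}$ has probability at most $2(\zeta\pi+2K\beta+\xi)$ there. Its probability in the window $(1,2,S')$ is larger by at most $\xi$.

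Since $G$ has no $k$-clique, some $E_{ij}$ occurs whenever $y_S$ is light. A union bound in the window $(1,2,S')$ gives
\[\pi-\xi\le\binom k2(2\zeta\pi+4K\beta+3\xi)\le\frac\pi2+\frac{k^2}2(4K+3)\beta .\]
Hence $\pi\le(k^2(4K+3)+2)\beta\le\Gamma\beta$.
\end{proof}

Since $U^T=N^{\ell-1}$, the list for $S=\emptyset$ has size at most $(kK/m)^T<1$. It is empty, so the claim gives $1\le\Gamma^T\xi$. This proves property (3) with $c=1/(3s\Gamma^T)$, and completes the proof of Theorem~\ref{thm:gap}.

\medskip
We will need a version of property (3) for signed, dense vectors. For a vector $z$, let $z^\flat$ be obtained by keeping the entries that lie in $(0,2/d]$ and setting all others to zero.

\begin{lem}\label{lem:spread}
Suppose that $Az=b$ is a system with property (1) and the conclusion of property (3). Let $\nu\le c/(8s^{3/2}\sqrt d)$. If $\|z\|_1\le1+\nu$ and $\|Az-b\|_2\le\nu$, then $\|z^\flat\|_1\ge c/(2s)$.
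\end{lem}

\begin{proof}
Write $z=z^\sharp+z^\flat-z^-$, where $z^\sharp$ holds the entries larger than $2/d$ and $z^-$ is the negative part. The block equations give $\sum_jz_j\ge1-\sqrt s\,\nu$. So $\|z^-\|_1=\frac12(\|z\|_1-\sum_jz_j)\le\sqrt s\,\nu$. The vector $z^\sharp$ has at most $d$ nonzero entries, and so $Az^\sharp-b$ has at most $2sd$. Applying Cauchy--Schwarz on these rows,
\[c\le\|Az^\sharp-b\|_1\le\sqrt{2sd}\,\nu+s\|z^\flat\|_1+s\|z^-\|_1\le\frac c2+s\|z^\flat\|_1 .\qedhere\]
\end{proof}

\section{Optimality in Polynomial Time}

\subsection{Fingerprinting records}

We use the Beta prior of Steinke and Ullman~\cite{SU17}, who developed it from the fingerprinting method of~\cite{BUV14}. We choose its parameter so that a constant fraction of the columns consist entirely of ones.

For $w\ge2$, let $\alpha=1/\lceil1+\ln w\rceil$. For each column $j$, independently draw $P_j\in[-1,1]$ with $(1+P_j)/2\sim\mathrm{Beta}(\alpha,\alpha)$. Given $P$, draw sign vectors $\psi_1,\dots,\psi_w$ with independent entries and mean $P$. Let $\bar\psi$ be their average. Each column can be sampled directly from a P\'olya urn.

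\begin{lem}\label{lem:fp}
Each column consists entirely of ones with probability at least $1/6$. If $u$ is an $(\eps,\delta)$-differentially private function of $(\psi_1,\dots,\psi_w)$ that always satisfies $\|u\|_1\le1$ and $\|u\|_2\le B$, then
\[\E\ip u{\bar\psi}\le\frac w\alpha\,(B\sinh\eps+4\delta).\]
\end{lem}

\begin{proof}
The probability in question is $\frac12\prod_{i=1}^{w-1}\frac{\alpha+i}{2\alpha+i}\ge\frac12e^{-\alpha(1+\ln w)}\ge\frac1{2e}$.

The posterior mean of $P$ is $w\bar\psi/(w+2\alpha)$. Therefore
\[\sum_{i=1}^w\E\ip u{\psi_i-P}=\frac{2\alpha w}{w+2\alpha}\,\E\ip u{\bar\psi},\]
and the coefficient on the right is at least $\alpha$. Fix $i$, and let $u'$ be the output when $\psi_i$ is resampled given $P$. Put $Z=\ip u{\psi_i-P}$ and $Z'=\ip{u'}{\psi_i-P}$. Both lie in $[-2,2]$. We have $\E Z'=0$ and $\E Z'^2\le B^2$, so the positive and negative parts satisfy $\E Z'_+=\E Z'_-\le B/2$. Privacy gives $\E Z_+\le e^\eps\E Z'_++2\delta$ and $\E Z_-\ge e^{-\eps}\E Z'_--2\delta$. Hence $\E Z\le B\sinh\eps+4\delta$, and we sum over $i$.
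\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Suppose that $\A$ is an algorithm of the kind that the theorem excludes. We use it to decide whether a graph $G$ has a $k$-clique.

\mypar{Parameters} Let $\gamma_*=\min\{\gamma,2a/3\}$, so that $\Lambda\le2n^{\gamma_*/2}$. Fix an integer $J$ such that $\eta J\ge7$ and $\ell:=\lfloor\gamma_*J\rfloor-4\ge6$. Neither $J$ nor $\ell$ depends on $k$. Take $s$ and $c$ from Theorem~\ref{thm:gap}, and let $\sigma=s+1$.

Add isolated vertices to $G$ until it has $N=m^{k\ell}$ vertices, where $m$ is a power of two that exceeds a sufficiently large computable function of $k$. This multiplies the number of vertices by at most a function of $k$. Below, $O_k(\cdot)$ hides computable functions of $k$. Set
\[n=N^J,\qquad d=N^{\ell-2},\qquad w=N^{\lfloor\ell/2\rfloor-2}.\]
From $N^{\ell+4}\le n^{\gamma_*}<N^{\ell+5}$ we get
\begin{equation}\label{eq:params}
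w\le\frac{\sqrt d}N,\qquad wd\le d^{3/2}\le\frac1\kappa,\qquad \Lambda\le2N^5w .
\end{equation}
Let $\rho$ be the power of two in $[2\sigma^2\sqrt\kappa,4\sigma^2\sqrt\kappa)$. For large $N$ we have $\rho\le1$. Define
\begin{equation}\label{eq:r}
r=\frac1{n\rho^2}\in\Big[\frac1{16\sigma^4\kappa n},\ \frac12\Big],\qquad\tau=\frac{wr}{nN}.
\end{equation}

\mypar{The data set} Sample the system of Theorem~\ref{thm:gap}, and replace each column of $A$ by $30s$ identical copies in the same block. This preserves properties (1)--(3). Write $\theta=(\theta_0,z,z')\in\mathbb R^p$, where $\theta_0$ is a scalar, $z$ is indexed by the columns of $A$, and $z'$ is padding. Let $I$ be the set of the first $\min\{p,n/4\}$ coordinates. It contains those of $\theta_0$ and $z$, whose number is at most $N^{\ell+4}\le\min\{p,n^{2/3}\}$.

Let $\tilde A\theta=\tilde b$ denote the system
\[\theta_0=1-r,\qquad Az=rb,\qquad\rho\,\theta_j=0\quad(j\in I\setminus\{0\}).\]
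It has at most $n/2$ equations, and we add zero rows to make it exactly $n/2$. Each column of $\tilde A$ has $\ell_1$ norm at most $\sigma$, and $\|\tilde b\|_1=1$. Let $H$ be a $\pm1$ Hadamard matrix of order $n/2$. The data set $D$ has three kinds of records.
\begin{enumerate}
\item The $n/2$ rows of $(H\tilde A,H\tilde b)/\sigma$. Their entries lie in $[-1,1]$, and they contribute $\|\tilde A\theta-\tilde b\|_2^2/(4\sigma^2)$ to the loss.
\item For $i\in[w]$, a record with features $\frac12(1,\psi_i,0)$ and label $1$, where the $\psi_i$ are as in Lemma~\ref{lem:fp}.
\item Zero records, which bring the total to $n$. There is at least one.
\end{enumerate}

\mypar{The test} Run $\A$ on $D$ with sparsity parameter $\sigma$. Accept if its output satisfies $\Phi(\theta)\le\tau$, where
\[\Phi(\theta)=\frac{(\theta_0-1+r)^2+\|Az-rb\|_2^2}{4\sigma^2}+\frac w{4n}\big(1-\theta_0-\ip{\bar\psi}z\big).\]
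Both summands are nonnegative on $\C$. The whole procedure takes time $O_k(1)\cdot N^{O(1)}$, with an exponent independent of $k$.

\begin{claim}\label{cl:no}
If $G$ has no $k$-clique, the test accepts with probability at most $0.6$.
\end{claim}

\begin{proof}
Fix a system satisfying the conclusion of property (3). Given the output $\theta$, put $\hat z=z/r$. Define $u=\hat z^\flat/\|\hat z^\flat\|_1$ if $\|\hat z^\flat\|_1\ge c/(2s)$, and $u=0$ otherwise. Then $u$ is an $(\eps,1/n)$-differentially private function of the $\psi_i$, with $\|u\|_1\le1$ and $\|u\|_2^2\le\|u\|_\infty\le4s/(cd)$. By Lemma~\ref{lem:fp} and \eqref{eq:params},
\begin{equation}\label{eq:small}
\E\ip u{\bar\psi}\le O_k\Big(\frac{\log N}N\Big)\le0.1 .
\end{equation}

Suppose that the test accepts, and let $\nu=2\sigma\sqrt\tau/r$. The first summand of $\Phi$ gives $\|A\hat z-b\|_2\le\nu$ and $\theta_0\ge1-r-r\nu$. Since $\|z\|_1\le1-\theta_0$, we also get $\|\hat z\|_1\le1+\nu$. By \eqref{eq:r} and \eqref{eq:params},
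\[\nu^2=\frac{4\sigma^2w}{nrN}\le\frac{64\sigma^6\kappa w}N\le\frac{64\sigma^6}{dN}.\]
So for large $N$ Lemma~\ref{lem:spread} applies, and $\|\hat z^\flat\|_1\ge c/(2s)$. Since $|\bar\psi_j|\le1$ for all $j$, the second summand gives
\[\|\hat z^\flat\|_1-\ip{\bar\psi}{\hat z^\flat}\le\|\hat z\|_1-\ip{\bar\psi}{\hat z}\le\frac{1-\theta_0-\ip{\bar\psi}z}r\le\frac4N .\]
Hence $\ip u{\bar\psi}\ge1-8s/(cN)\ge0.9$.

We always have $\ip u{\bar\psi}\ge-1$. By \eqref{eq:small}, the acceptance probability $\pi$ satisfies $0.9\pi-(1-\pi)\le0.1$, so $\pi<0.58$. The sampling of the system contributes at most $0.01$ more.
\end{proof}

\begin{claim}\label{cl:yes}
If $G$ has a $k$-clique, the test accepts with probability at least $0.9$.
\end{claim}

\begin{proof}
Consider the $s$ columns used by the solution in property (2). With probability at least $1-s(5/6)^{30s}\ge0.99$, each of them has a copy on which all the $\psi_i$ equal $1$. Condition on such a choice of the system and the $\psi_i$, and let $S$ consist of one such copy of each column. Define $\theta^*$ to be $1-r$ on coordinate $0$, $r/s$ on $S$, and zero elsewhere. It is $\sigma$-sparse and $\|\theta^*\|_1=1$.

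Let $t=1/(\sigma^2s)$. Form $D^+$ from $D$ by replacing one zero record with the record that has features $t\mathbf 1_S$ and label $\frac12+tr$. This data set is used only in the analysis. We split $\EL(\cdot\,;D^+)$ into three parts, each of which is minimized over $\C$ at $\theta^*$.

The equations $\theta_0=1-r$ and $Az=rb$ contribute the first summand of $\Phi$, which vanishes at $\theta^*$.

The $i$-th fingerprinting record has residual $e_i=1-\frac12(\theta_0+\ip{\psi_i}z)$, which equals $\frac12$ at $\theta^*$. Since $e_i^2-\frac14\ge e_i-\frac12$, the loss of these records exceeds its value at $\theta^*$ by at least the second summand of $\Phi$.

What remains is the convex function
\[\frac{\rho^2}{4\sigma^2}\sum_{j\in I\setminus\{0\}}\theta_j^2+\frac1{2n}\Big(t\sum_{j\in S}\theta_j-\frac12-tr\Big)^2 .\]
At $\theta^*$ its partial derivatives are zero outside $S$. On $S$ they equal $\frac{\rho^2r}{2\sigma^2s}-\frac t{2n}$, which is also zero. Adding the three parts,
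\begin{equation}\label{eq:phi}
\EL(\theta;D^+)-\EL(\theta^*;D^+)\ge\Phi(\theta)\ge0\qquad\text{for all }\theta\in\C .
\end{equation}

Next we check that $D^+$ is $(\sigma,\kappa)$-regular. Let $\theta\in\C$ and $\Delta=\theta-\theta^*$. Since $\theta^*$ is a minimizer, the linear term in the expansion of the loss around $\theta^*$ is nonnegative. The quadratic term is at least $\frac{\rho^2}{4\sigma^2}\|\Delta_I\|_2^2\ge\sigma^2\kappa\|\Delta_I\|_2^2$. Since $\|\theta\|_1\le\|\theta^*\|_1$,
\[\|\Delta_{I^c}\|_2\le\|\Delta_{I^c}\|_1\le\|\Delta_{S\cup\{0\}}\|_1\le\sqrt\sigma\,\|\Delta_I\|_2 .\]
So the excess loss is at least $\frac{\sigma^2}{1+\sigma}\kappa\|\Delta\|_2^2\ge\frac\kappa2\|\Delta\|_2^2$. If $\gamma<1$, then $I$ contains every coordinate for large $N$, and $X^TX/n\succeq\kappa I$ as well.

The accuracy guarantee of $\A$ therefore applies to $D^+$. By \eqref{eq:phi}, \eqref{eq:params} and \eqref{eq:r},
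\[\E\,\Phi(\A(D^+))\le f(\sigma)N^{-7}\cdot2N^5w\cdot\frac{16\sigma^4r}n=O_k\Big(\frac\tau N\Big).\]
Finally, $D$ and $D^+$ are neighbors. By privacy and Markov's inequality,
\[\Pr[\Phi(\A(D))>\tau]\le e^\eps\Pr[\Phi(\A(D^+))>\tau]+\frac1n=O_k\Big(\frac1N\Big)\le0.01 .\qedhere\]
\end{proof}

By Claims~\ref{cl:no} and~\ref{cl:yes}, a constant number of independent repetitions decides $k$-Clique with bounded error in fixed-parameter time. This contradicts the Clique hypothesis and proves Theorem~\ref{thm:main}.\qed

\end{document}
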